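# BEYOND THE SUPEROPTIMAL RATE: KERNEL DENSITY ESTIMATION FOR POLYNOMIALLY MIXING CONTINUOUS TIME PROCESSES ON COMPACT MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous étudions la meilleure vitesse possible de l'estimateur de Pelletier pour un processus stationnaire donné, à temps continu, de densité $C^2$ sur une variété compacte connexe de dimension $d\ge2$. Sous un mélange fort en $O(u^{-\beta})$, $\beta>0$, nous minorons l'erreur à l'aide du temps d'atteinte de la fenêtre, et nous montrons que la vitesse paramétrique impose l'existence d'un temps local. Si $\beta>2$, l'erreur quadratique intégrée est soit au moins d'ordre $1/T$ pour toute fenêtre tendant vers zéro, soit d'ordre $1/T^2$ pour les petites fenêtres. Le second cas se produit pour toute densité $C^2$ strictement positive.

**Mots-clés.** *Estimateur à noyau, variétés riemanniennes, mélange fort, temps local, vitesse suroptimale.*

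**Abstract.** We ask how fast Pelletier's kernel estimator can converge for one given stationary continuous time process, with a $C^2$ density on a compact connected manifold of dimension $d\ge 2$. The strong mixing coefficients are assumed to be $O(u^{-\beta})$ for some $\beta>0$, and nothing is assumed about joint densities. We bound the error from below in terms of the time needed to enter the kernel window, and we show that the parametric rate forces a local time to exist. For $\beta>2$ there is a gap: the mean integrated squared error is either at least of order $1/T$ for all vanishing bandwidths, or exactly of order $1/T^2$ for small bandwidths. For $1<\beta<2$ the second alternative becomes $O(T^{-\beta})$, and this exponent is sharp. The rate $1/T^2$ occurs for every positive $C^2$ density, with paths of Hölder exponent $1/d$, and no larger exponent is possible.

**Keywords.** *Kernel density estimation, Riemannian manifolds, strong mixing, local time, superoptimal rate.*

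# 1 Introduction

Kouadio, Monsan and Yao extended the estimator of Pelletier (2005) to a stationary process observed on $[0,T]$. Under a polynomial mixing condition and a condition on joint densities, they bound its mean squared error by $O(h^4+1/(Th^d))$. A continuous record can do better. Castellana and Leadbetter (1986) gave a condition for the rate $1/T$, called *superoptimal* in Bosq (1998), and Bosq and Davydov (1999) related this rate to local times. Intermediate rates appear in Sköld and Hössjer (1999) and Blanke and Bosq (2000). For diffusions we refer to Kutoyants (2004), Dexheimer, Strauch and Trottner (2020), Amorino and Gloter (2021) and, on manifolds, Divol et al. (2024).

The lower bounds in this literature are minimax bounds over a class, or concern processes whose joint laws are known in some detail. They do not say what a favourable process could achieve. A moving point may return to the places it has neglected, and its errors may then cancel over time. We ask how much cancellation is compatible with mixing. In particular, can the superoptimal rate be beaten?

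It can, and only in one way. Under polynomial mixing, at almost every point, the error is either at least of order $T^{-1/2}$, or the local time stays within $O_p(1)$ of its mean. In the second case small bandwidths give an error $O_p(1/T)$. The first of these lower bounds is complemented by a nonasymptotic one, in terms of a hitting time, which applies to every polynomially mixing process. To our knowledge these results are new in Euclidean settings too.

The closest probabilistic work is Bradley (1994), on the alternative between tightness and dissipation for the sums of one strongly mixing sequence, and Bradley (2000), on bounds in the tight case. Here the summand changes with the bandwidth and is not uniformly integrable in general. We therefore need an inequality that is uniform in the summand and also controls the centring (Proposition 4.3). We also use the coboundary theorem of Schmidt (1977) and the doubling argument of Hyers (1941).

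Section 2 gives the framework, Section 3 the results and Section 4 the proofs.

# 2 General framework

Let $(\mathcal M,g)$ be a compact connected Riemannian manifold without boundary, of dimension $d\ge2$, with distance $d_g$ and volume measure $\mu$. Let $(X_t,t\in\mathbb R)$ be a measurable, strictly stationary process on $\mathcal M$, whose marginal law has density $f$. All $\sigma$-fields are completed. The mixing coefficients are
$$\alpha(u)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(X_s,s\le0),\ B\in\sigma(X_s,s\ge u)\}.$$

## 2.1 The estimator and the local time

Let $\theta_x(y)=|g_x(\exp_x^{-1}y)|^{1/2}$ be the volume density. For $h=h_T<\mathrm{inj}(\mathcal M)/2$, the estimator is
$$f_T(x)=\frac1T\int_0^TK_h(x,X_t)\,dt,\qquad K_h(x,y)=\frac{K(d_g(x,y)/h)}{h^d\,\theta_x(y)}.\tag{1}$$
We write $MSE(x)=\mathbb E(f_T(x)-f(x))^2$ and $MISE=\int MSE\,d\mu$.

The occupation measure is $\nu_{s,t}(B)=\int_s^t\mathbf 1_B(X_u)\,du$. Its absolutely continuous part has density
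$$\ell_{s,t}(x)=\lim_{h\to0}\frac{\nu_{s,t}(B(x,h))}{\mu(B(x,h))},\qquad \ell_t:=\ell_{0,t}.\tag{2}$$
By the differentiation theorem for measures and Fubini's theorem, there is a set $\mathcal M_0$ of full measure at whose points this limit is a.s. finite for all rational $s<t$. The ratio in (2) is Lipschitz in $(s,t)$ with values in $L^1(\mathbb P)$, uniformly in $h$. So for $x\in\mathcal M_0$ the limit exists in probability for all real $s<t$. Fatou's lemma gives $\mathbb E\ell_1(x)\le f(x)$.

The process *has a local time* on a Borel set $B$ if every $\nu_{0,T}$ is a.s. absolutely continuous on $B$. The expected singular mass of $B$ is $T\int_B(f-\mathbb E\ell_1)\,d\mu$. Hence this happens exactly when $\mathbb E\ell_1=f$ a.e. on $B$.

We call $x\in\mathcal M_0$ **rigid** if the family $(\ell_T(x)-Tf(x))_{T>0}$ is tight. This is a property of the process alone.

### Assumptions

**HK:** $K:\mathbb R_+\to\mathbb R$ is Lipschitz, vanishes on $[1,\infty)$, and $\int_{\mathbb R^d}K(\|v\|)dv=1$. It may take negative values.

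**Hh:** $h_T\to0$. We do not require $Th_T^d\to\infty$.

**Hf:** $f$ is of class $C^2$.

**H$\alpha$:** $\int_1^\infty\sqrt{\alpha(u)}\,du/u<\infty$.

**M$(\gamma,\beta)$:** $\alpha(u)\le\gamma u^{-\beta}$ for $u\ge1$.

Condition **M$(\gamma,\beta)$** with any $\beta>0$ implies **H$\alpha$**. Put $b=\|f\|_\infty\int|K(\|v\|)|dv$. In normal coordinates we find $\int|K_h(x,y)|f(y)d\mu(y)\le b$ and, uniformly in $x$,
$$\mathbb Ef_T(x)-f(x)=\frac{h^2\Delta f(x)}{2d}\int\|v\|^2K(\|v\|)dv+o(h^2).\tag{3}$$
Throughout, $\delta=10^{-4}$.

# 3 Rates of convergence

## 3.1 Lower bounds in Mean Squared Error (MSE)

The median time needed to enter the window is
$$t_h(x)=\sup\{t\ge0:\ \mathbb P(\nu_{0,t}(B(x,h))=0)\ge1/2\}.$$

**Theorem 3.1.** Assume **HK**, **Hf**, **H$\alpha$** and $f(x)>0$. There are an absolute constant $c>0$, and $t_0$ depending only on $\alpha(\cdot)$ and $b/f(x)$, such that whenever $\min(t_h(x),T)\ge t_0$,
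$$\mathbb P\left(|f_T(x)-f(x)|>c\,f(x)\sqrt{\min(1,t_h(x)/T)}\right)>\delta.\tag{4}$$
In particular $MSE(x)\ge\delta c^2f(x)^2\min(1,t_h(x)/T)$.

**Corollary 3.2.** Assume also **Hh**. The following hold for large $T$, with some $c'>0$.

1. If the paths are piecewise constant with holding times at least $1$, then $MSE(x)\ge c'\min(1,1/(Th_T^d))$.
2. If $d_g(X_s,X_t)\le L|s-t|^H$ for a constant $L$ and some $H\in(1/d,1]$, then $MSE(x)\ge c'\min(1,1/(Th_T^{d-1/H}))$. If moreover the leading term of (3) is nonzero, then $MSE(x)\ge c'T^{-4/(4+d-1/H)}$.

Thus the variance term of Kouadio, Monsan and Yao cannot be improved for any process in case 1.

## 3.2 The gap in Mean Integrated Squared Error (MISE)

**Theorem 3.3.** Under **Hf** and **H$\alpha$**, exactly one of the following cases occurs.

(i) It is not true that almost every point is rigid. Then $\liminf T\cdot MISE>0$ for every kernel and bandwidth satisfying **HK** and **Hh**.

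(ii) Almost every point is rigid. Then the process has a local time on $\mathcal M$ and, under **HK**, for all $T$ and $h$,
$$\sup_{x\in\mathcal M}\operatorname{Var}f_T(x)\le\frac{256\,b^2}{T^2}\int_0^\infty\min(u,T)\,\alpha(u)\,du.\tag{5}$$

In both cases, $\liminf T^2\cdot MISE>0$ under **HK** and **Hh**.

In case (ii), under **M$(\gamma,\beta)$** and with $h_T=O(T^{-1/2})$, (3) and (5) give
$$\sup_xMSE(x)=\begin{cases}O(T^{-\beta}),&1<\beta<2,\\ O(T^{-2}\log T),&\beta=2,\\ O(T^{-2}),&\beta>2.\end{cases}$$
So when $\beta>2$, a process for which one choice of kernel and bandwidth gives $MISE=o(1/T)$ has $MISE\asymp T^{-2}$ for every kernel and every $h_T=O(T^{-1/2})$.

## 3.3 Convergence in probability

**Theorem 3.4.** Assume **HK**, **Hf** and **H$\alpha$**, and let $x\in\mathcal M_0$.

(a) Suppose that $\sqrt T(f_T(x)-f(x))$ is tight along some sequence $T_n\to\infty$, with bandwidths tending to $0$. Then $\mathbb E\ell_1(x)=f(x)$ and $\ell_T(x)-Tf(x)=O_p(\sqrt T)$. If this hypothesis holds at almost every point of a Borel set, the process has a local time on that set.

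(b) If $x$ is not rigid, there is $c=c(x,K)>0$ such that, for every bandwidth satisfying **Hh**,
$$\liminf_{T\to\infty}\mathbb P\big(|f_T(x)-f(x)|>c/\sqrt T\big)\ge\delta.$$

(c) If $x$ is rigid, then for all $T,u>0$,
$$\mathbb P\big(|\ell_T(x)-Tf(x)|>2uf(x)\big)\le8\alpha(u).\tag{6}$$
Moreover $f_T(x)-f(x)=O_p(1/T)$ whenever $h_T$ tends to $0$ fast enough, at a speed that may depend on $x$, $K$ and the process.

Part (a) reverses the usual implication: a local time is necessary for the superoptimal rate, whatever the bandwidth.

## 3.4 Almost sure convergence at rate $1/T$

Kouadio, Monsan and Yao assume a condition **H$(\Gamma,q)$**, which bounds the local $L^q$ norms of $f_{(X_s,X_t)}-f\otimes f$ away from the diagonal $s=t$. It holds for every $q$ if
$$f_{(X_s,X_t)}\le C\,f\otimes f\qquad\text{for }|s-t|\ge1.\tag{7}$$

**Theorem 3.5.** Let $f$ be any positive $C^2$ density on $\mathcal M$, and let $1<p\le2$. There is a stationary process with density $f$ that satisfies (7), has $(1/d)$-Hölder paths with a deterministic constant, and has the following properties under **HK**.

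(a) If $p=2$, it satisfies **M$(\gamma,\beta)$** for every $\beta$, with $\gamma=\gamma(\beta)$. Almost surely, for all $T$ and $h$,
$$\sup_x|f_T(x)-\mathbb Ef_T(x)|\le4b/T.$$

(b) If $p<2$, it satisfies **M$(\gamma,\beta)$** for every $\beta<p$. One has $\liminf T^p\cdot MISE>0$ under **Hh**, and $MISE\asymp T^{-p}$ if $h_T=O(T^{-1/2})$.

By (b), the exponent $\min(\beta,2)$ in Section 3.2 is sharp, and there is no gap between the mean square exponents $1$ and $2$ when $\beta\le1$. By Corollary 3.2, the Hölder exponent $1/d$ is also sharp: with any larger one, even the rate $1/T$ is out of reach.

**Remark.** Mixing cannot be dropped. Take a linear flow with Diophantine direction on a flat torus, and a smooth kernel. A Fourier expansion gives $\sup_x|f_T(x)-f(x)|\le Ch^{-N}/T$ for some $N$, although the paths are Lipschitz and there is no local time. We do not claim that **H$\alpha$** is the weakest possible mixing condition. All our lower bounds concern the estimator (1).

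# 4 Proofs

## 4.1 An inequality for additive functionals

Assume **H$\alpha$**. Call a family of real variables $(S_{s,t})_{s\le t}$ *admissible* if:

- $S_{s,t}$ is $\sigma(X_u,s\le u\le t)$-measurable;
- $S_{r,t}=S_{r,s}+S_{s,t}$ a.s.;
- its joint laws are invariant under time shifts;
- $\mathbb E|S_{s,t}|\le t-s$.

Write $S_t=S_{0,t}$. The main example is $b^{-1}\int_s^tK_h(x,X_u)du$. For $\lambda>0$ put
$$\eta(\lambda)=\inf_{u\ge1}\{\alpha(u)+\lambda u\},\qquad w(\lambda)=\sqrt{\eta(\lambda)},\qquad\varepsilon(\lambda)=\sum_{j\ge0}w(2^{-j}\lambda).$$
These functions are positive and nondecreasing, and $\eta(z\lambda)\le\max(1,z)\eta(\lambda)$. For $\lambda\le1$ we have $\eta(\lambda)\le\alpha(\lambda^{-1/2})+\lambda^{1/2}$. So **H$\alpha$** makes $\varepsilon$ finite, with $\varepsilon(0+)=0$.

**Lemma 4.1.** Let $G$ be bounded on $[0,T]$, with $|G(s+t)-G(s)-G(t)|\le D$ whenever $s+t\le T$. Then $\sup|G|\le2|G(T)|+3D$. If the same hypotheses hold on $[0,\infty)$, then $\sup|G|\le D$.

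*Proof.* Let $N=\sup|G|$. For $t\le T/2$, comparison with $G(2t)$ gives $|G(t)|\le(N+D)/2$. This proves the second claim. For $t>T/2$ we get $|G(t)|\le|G(T)|+|G(T-t)|+D\le|G(T)|+(N+3D)/2$, which proves the first. ∎

Fix an admissible $S$. Let $\tilde S_t$ be the difference of two independent copies of $S_t$, and put
$$A_t(\lambda)=\mathbb E\,\frac{\lambda^2\tilde S_t^2}{1+\lambda^2\tilde S_t^2}.$$
This is continuous in $t$, vanishes at $t=0$, and satisfies
$$(\xi/\lambda)^2A_t(\lambda)\le A_t(\xi)\le A_t(\lambda)\qquad(0<\xi\le\lambda).\tag{8}$$
Define
$$\tau(\lambda)=\inf\{t:A_t(\lambda)\ge w(\lambda)\}\in(0,\infty],\qquad v(\lambda)=\frac{w(\lambda)}{2\lambda^2\tau(\lambda)}.$$
The number $v(\lambda)$ plays the role of a variance per unit time, measured at the scale $1/\lambda$.

**Lemma 4.2.** If $\varepsilon(\lambda)\le\delta$, then $v(\lambda)\le2v(\xi)$ for all $0<\xi\le\lambda$, and for all $t\ge0$,
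$$\min\big(\tfrac1{56},\lambda^2v(\lambda)t\big)-w(\lambda)\le A_t(\lambda)\le4\lambda^2v(\lambda)t+2w(\lambda).\tag{9}$$

*Proof.* We omit the argument $\lambda$ where no confusion can arise.

*Step 1: approximate additivity.* Let $\psi_t(\lambda)=\mathbb Ee^{i\lambda S_t}$. Consider the covariance of $e^{i\lambda S_{-s,0}}$ and $e^{i\lambda S_{0,t}}$. Replacing $S_{0,t}$ by $S_{\min(u,t),t}$ changes it by at most $2\lambda u$. The new covariance is at most $16\alpha(u)$ in modulus, by the covariance inequality for complex variables bounded by $1$ (Volkonskii and Rozanov, 1959). Hence $|\psi_{s+t}-\psi_s\psi_t|\le16\eta$.

For $a_t(\lambda)=1-|\psi_t(\lambda)|^2=\mathbb E(1-\cos\lambda\tilde S_t)$, this gives
$$|a_{s+t}-a_s-a_t+a_sa_t|\le32\eta.$$
Now $A_t(\lambda)=\int_0^\infty a_t(z\lambda)e^{-z}dz$. Also $a_t(z\lambda)\le(2+z^2/2)A_t(\lambda)$, because $1-\cos zy\le\min(2,z^2y^2/2)$. We have $\int_0^\infty(2+z^2/2)^2e^{-z}dz=14$ and $\eta(z\lambda)\le(1+z)\eta(\lambda)$. Integrating in $z$, we obtain
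$$-14A_sA_t-64w^2\le A_{s+t}-A_s-A_t\le64w^2,\qquad A_{s+t}\ge A_s-64w^2.\tag{10}$$

*Step 2: linear growth up to time $\tau$.* On $[0,\tau]$ we have $A_t\le w$, so the defect of additivity in (10) is at most $78w^2$. Apply Lemma 4.1 to $G(t)=A_t-wt/\tau$, which vanishes at $\tau$ if $\tau<\infty$. This gives
$$|A_t(\lambda)-2\lambda^2v(\lambda)t|\le234\,w(\lambda)^2\qquad\text{for finite }t\le\tau(\lambda).\tag{11}$$

*Step 3: comparison of scales.* We may assume $\tau(\lambda)<\infty$. Let $\lambda/2\le\xi\le\lambda$, $t=\min(\tau(\lambda),\tau(\xi))$, $A=A_t(\lambda)$ and $w=w(\lambda)$. By (8), $A\ge w(\xi)\ge w/2$. Using (8), and (11) at both $\xi$ and $\lambda$,
$$2\lambda^2v(\xi)t\ge A-936w^2,\qquad2\lambda^2v(\lambda)t\le A+234w^2.$$
Thus $v(\xi)\ge(1-2340\,w(\lambda))\,v(\lambda)$. Iterating along $\lambda,\lambda/2,\lambda/4,\dots$ gives, for every $\xi\le\lambda$,
$$v(\xi)\ge(1-2340\,\varepsilon(\lambda))\,v(\lambda)\ge v(\lambda)/2.$$

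*Step 4: proof of (9).* The case $\tau=\infty$ is immediate. Otherwise let $k=\lfloor t/\tau\rfloor$. By (10), $A_t\le k(w+64w^2)+w$, which gives the upper bound.

If $A_{j\tau}\ge1/56$ for some $j\le k$, then $A_t\ge1/56-64w^2$. If not, (10) gives $A_{(j+1)\tau}-A_{j\tau}\ge w-w/4-64w^2\ge w/2$ for all $j<k$. Then $A_t\ge kw/2-64w^2\ge\lambda^2vt-w$. ∎

The next result says that accuracy at a single time $T$ implies a Chebyshev inequality at all earlier times, around the same linear centring.

**Proposition 4.3.** There is an absolute constant $C_0$ with the following property. Let $S$ be admissible, $m\in\mathbb R$ and $r,T>0$, and suppose that
$$\mathbb P(|S_T-mT|>r\sqrt T)\le\delta.$$
Then for all $0<t\le T$ and $0<y\le r\sqrt T$,
$$\mathbb P(|S_t-mt|>y)\le C_0\left(\frac{r^2t}{y^2}+\varepsilon(1/y)\right).\tag{12}$$

*Proof.* We may assume that $\varepsilon(60/y)\le\delta$ and $r\sqrt{t/\delta}\le y/60$. Otherwise the right side of (12) exceeds $1$ as soon as $C_0\ge3600/\delta$.

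*Spread.* Let $\lambda_*=\sqrt\delta/(r\sqrt T)$, so that $\lambda_*\le1/y$. Since $\mathbb P(|\tilde S_T|>2r\sqrt T)\le2\delta$, we have $A_T(\lambda_*)\le6\delta$. The lower bound in (9) gives $\lambda_*^2v(\lambda_*)T\le7\delta$, that is, $v(\lambda_*)\le7r^2$. By Lemma 4.2, $v(\lambda)\le14r^2$ for $\lambda_*\le\lambda\le60/y$.

Let $e_s$ be a median of $S_s$. For these $\lambda$ and all $s$, the weak symmetrization inequality and (9) give
$$\mathbb P(|S_s-e_s|\ge1/\lambda)\le2\,\mathbb P(|\tilde S_s|\ge1/\lambda)\le4A_s(\lambda)\le224\,r^2\lambda^2s+8w(\lambda).\tag{13}$$

*Centring.* For $0\le s\le T$ put $y_s=\max(y/60,\,r\sqrt{s/\delta})$. Then $\lambda_*\le1/y_s\le60/y$, and (13) gives
$$\mathbb P(|S_s-e_s|\ge y_s)\le232\,\delta<1/3.$$
Three events of probability greater than $2/3$ have a common point. Hence $G(s)=e_s-ms$ satisfies
$$|G(s+s')-G(s)-G(s')|\le3y_{s+s'}\qquad(s+s'\le T).$$
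In the same way, the hypothesis gives $|G(T)|\le2y_T$. The function $G$ is bounded because $|e_s|\le2s$. So Lemma 4.1 gives $\sup|G|\le13y_T$.

Choose $j\ge0$ with $T/2<2^jt\le T$. Since $y_{zs}\le\sqrt z\,y_s$ for $z\ge1$, doubling $j$ times gives
$$|G(t)|\le2^{-j}\,13y_T+3\sum_{i=1}^j2^{-i}y_{2^it}\le26\,y_t.$$
Here $y_t=y/60$, so $|G(t)|<y/2$. Now (13) with $s=t$ and $\lambda=2/y$ proves (12). ∎

## 4.2 Proofs of Theorem 3.1 and Corollary 3.2

Let $S_t=b^{-1}\int_0^tK_h(x,X_u)du$, $m=f(x)/b$ and $t_*=\min(t_h(x),T)$. Take $c=1/(8C_0)$. If (4) fails, the hypothesis of Proposition 4.3 holds with $r=cm\sqrt{t_*}$.

Choose $t=2ct_*$ and $y=cmt_*$, so that $y\le r\sqrt T$. Since $t<t_h(x)$, we have $S_t=0$ with probability at least $1/2$. On this event $|S_t-mt|=2y$. Thus (12) yields
$$\frac12\le C_0\left(2c+\varepsilon\Big(\frac1{cmt_*}\Big)\right)=\frac14+C_0\,\varepsilon\Big(\frac1{cmt_*}\Big).$$
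This is false once $t_*$ exceeds a constant depending only on $m$ and $\alpha(\cdot)$. Theorem 3.1 follows.

In case 1 of the corollary, a visit to $B(x,h)$ during $[0,t]$ forces $\nu_{-1,t+1}(B(x,h))\ge1$. By Markov's inequality its probability is at most $C(t+2)h^d$. So $t_h(x)\ge c''h^{-d}$ for small $h$.

In case 2, such a visit forces $\nu_{0,t+1}(B(x,2h))\ge(h/L)^{1/H}$ for small $h$. Its probability is at most $C(t+1)h^{d-1/H}$, so $t_h(x)\ge c''h^{1/H-d}$.

Theorem 3.1 now gives the first two bounds. The last follows by combining the second with $MSE(x)\ge c''h^4$, which comes from (3). ∎

## 4.3 Proof of Theorem 3.4

Write $K(z)=-\int_0^1\mathbf 1_{\{z<\rho\}}K'(\rho)d\rho$, and recall that $\theta_x(y)\to1$ as $y\to x$. Then (2) and the normalization of $K$ give
$$\int_0^tK_h(x,X_u)\,du\longrightarrow\ell_t(x)\qquad(h\to0).\tag{14}$$
This holds a.s. for rational $t$. It holds in probability for every $t$, since the left side is Lipschitz in $t$ with values in $L^1(\mathbb P)$, uniformly in $h$.

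Suppose that for some $r>0$ there are $T_n\to\infty$ and bandwidths $h_n\to0$ with
$$\mathbb P\big(|f_{T_n}(x)-f(x)|>r/\sqrt{T_n}\big)\le\delta.\tag{15}$$
Apply Proposition 4.3 to $b^{-1}\int K_{h_n}(x,X_u)du$, with $m=f(x)/b$ and with $r/b$ in place of $r$. Letting $n\to\infty$ and using (14), we obtain
$$\mathbb P(|\ell_t(x)-tf(x)|>y)\le C_0\left(\frac{r^2t}{y^2}+\varepsilon(b/y)\right)\qquad\text{for all }t,y>0.\tag{16}$$

*(a)* Tightness gives (15) for some $r$, and (16) gives $\ell_t(x)-tf(x)=O_p(\sqrt t)$. The sequence $(\ell_{j-1,j}(x))_j$ is integrable, stationary and strongly mixing. By the ergodic theorem, $\ell_n(x)/n\to\mathbb E\ell_1(x)$. Hence $\mathbb E\ell_1(x)=f(x)$. The last assertion follows from Section 2.1.

*(b)* If no constant $c$ works, then for every $r>0$ there are sequences satisfying (15). Letting $r\to0$ in (16) gives $\sup_t\mathbb P(|\ell_t(x)-tf(x)|>y)\le C_0\,\varepsilon(b/y)$. So $x$ is rigid.

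*(c)* Put $m=f(x)$. If $m=0$, then $\ell_t(x)=0$ and (6) is trivial, so let $m>0$. Fix $T$ and an integer $n\ge1$. Put $s=T/n$ and $V_j=\ell_{(j-1)s,js}(x)-sm$.

We use the following theorem (Schmidt, 1977; see also Bradley, 1995). *If a strictly stationary real sequence has tight partial sums, then it equals $U_j-U_{j-1}$, where $U_j$ is a fixed measurable function of the sequence shifted by $j$.*

Apply it to $(V_j)$, which is ergodic, and normalize $U_0$ to have lower median $0$. By the ergodic theorem, the empirical distribution of $(U_j-U_0)_{j\ge1}$ converges a.s. to a law with lower median $-U_0$. So $U_0$ is a function of $(V_j)_{j\ge1}$. Using $(U_{-j}-U_0)_{j\ge1}$ instead, it is also a function of $(V_j)_{j\le0}$. Consequently $U_0$ is measurable for $\sigma(X_u,u\le0)$, and $U_j$ for $\sigma(X_u,u\ge js)$.

Local times are nonnegative, so $U_j\ge U_0-jsm$. Therefore the events
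$$\{U_0>jsm\}\cap\{U_j\le0\}\qquad\text{and}\qquad\{U_0\ge0\}\cap\{U_j<-jsm\}$$
are null. As $\mathbb P(U_j\le0)$ and $\mathbb P(U_0\ge0)$ are at least $1/2$, the definition of $\alpha$ gives
$$\mathbb P(|U_0|>jsm)\le4\alpha(js)\qquad(j\ge1).\tag{17}$$
We have $\ell_T(x)-Tm=U_n-U_0$. Choosing $js\in[u,u+s)$, we get $\mathbb P(|\ell_T(x)-Tm|>2(u+s)m)\le8\alpha(u)$. Letting $n\to\infty$ proves (6).

Finally, by (14), $\mathbb P(|Tf_T(x)-\ell_T(x)|>1)\le1/T$ for all sufficiently small $h$. This gives the last assertion. ∎

## 4.4 Proof of Theorem 3.3

*Case (i).* By Theorem 3.4(b), $\liminf T\cdot MSE(x)>0$ at every nonrigid point of $\mathcal M_0$. Fatou's lemma, along any sequence $T_n\to\infty$, concludes.

*Case (ii).* At a rigid point the ergodic theorem gives $\mathbb E\ell_1(x)=f(x)$. So the process has a local time on $\mathcal M$. We claim that at each rigid point
$$\mathbb E(\ell_T(x)-Tf(x))^2\le256\,f(x)^2\int_0^\infty\min(u,T)\,\alpha(u)\,du.\tag{18}$$
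We may assume that the integral is finite and that $m=f(x)>0$. Keep the notation of the proof of Theorem 3.4(c), and put $W=\max(|U_0|,|U_n|)$.

The squared length of an interval $I$ is at most $4\int_I|z|dz$. Also, since $U_0$ and $U_n$ have the same law,
$$\mathbb P(U_0\le z<U_n)=\mathbb P(U_n\le z<U_0)\qquad\text{for every }z.$$
Downward moves are bounded, because $U_0-U_n\le mT$. Therefore
$$\begin{aligned}\mathbb E(U_n-U_0)^2&\le8\,\mathbb E\Big[\mathbf 1_{\{U_n<U_0\}}\int_{U_n}^{U_0}|z|\,dz\Big]\le8\,\mathbb E[W\min(mT,2W)]\\&\le32\,\mathbb E\big[|U_0|\min(mT,|U_0|)\big]\le64m^2\int_0^\infty\min(u,T)\,\mathbb P(|U_0|>mu)\,du.\end{aligned}$$
By (17), $\mathbb P(|U_0|>mu)\le4\alpha(u-s)$ for $u\ge s$. Letting $n\to\infty$, so that $s\to0$, proves (18).

For rational $T$ and every $x\in\mathcal M$,
$$f_T(x)-\mathbb Ef_T(x)=\frac1T\int K_h(x,y)\,(\ell_T(y)-Tf(y))\,d\mu(y).\tag{19}$$
Minkowski's inequality and (18) give (5). It extends to all $T$ by continuity.

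*The bound $T^{-2}$.* Choose a continuous $\chi$ with $\operatorname{Var}\chi(X_0)>0$. There is $s>0$ with $\operatorname{Var}\int_0^s\chi(X_u)du>0$. Indeed, otherwise $\chi(X_u)$ would equal its mean for almost every $(u,\omega)$.

The functions $\chi_h(y)=\int\chi(x)K_h(x,y)d\mu(x)$ converge uniformly to $\chi$. Put $S_{t,t'}=\int_t^{t'}\chi_h(X_u)du$. Then $S_{0,T}=T\int\chi f_T\,d\mu$, so
$$\operatorname{Var}S_{0,T}\le T^2\,\|\chi\|_{L^2(\mu)}^2\,MISE.$$
Moreover $S_{0,T}-S_{s,T+s}=S_{0,s}-S_{T,T+s}$. Taking variances gives
$$4\operatorname{Var}S_{0,T}\ge2\operatorname{Var}S_{0,s}-8s^2\|\chi_h\|_\infty^2\,\alpha(T-s).$$
The right side has a positive limit as $T\to\infty$ and $h\to0$. ∎

## 4.5 Proof of Theorem 3.5

*Step 1: a closed curve with occupation measure $f\mu$.* There is a surjective $(1/d)$-Hölder Peano curve $[0,1]\to[0,1]^d$ that maps Lebesgue measure to Lebesgue measure (Milne, 1980). Cover $\mathcal M$ by finitely many smoothly embedded closed cubes. By connectedness, they can be ordered so that each meets the union of the preceding ones.

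In each cube, run through the Peano curve forwards and then backwards, which gives a loop. Insert each loop, at a common point, into the closed curve formed by the preceding ones. The result is a closed $(1/d)$-Hölder curve $\zeta_0$. Its occupation measure has a density $f_0$ that is bounded above and away from zero on $\mathcal M$.

Reparametrize by the bi-Lipschitz clock $t\mapsto\int_0^t(f/f_0)(\zeta_0(u))du$. We obtain a $(1/d)$-Hölder curve $\zeta:\mathbb R/\mathbb Z\to\mathcal M$ that maps Lebesgue measure to $f\mu$.

*Step 2: the process.* Take a stationary renewal process whose intervals, called laps, have a length $L$ with density $k$. For $p=2$, let $k$ be uniform on $[1,2]$. For $p<2$, let $k(u)=(p+1)u^{-p-2}$ on $[1,\infty)$.

Let $Y_t\in[0,1)$ be the elapsed fraction of the lap containing $t$, and set $X_t=\zeta(Y_t)$. The variable $Y_t$ is uniform. It is independent of the length $\hat L$ of that lap, which has density $\hat k(u)=uk(u)/\mathbb EL$. So $X$ is stationary with density $f$. Since $Y$ is $1$-Lipschitz on $\mathbb R/\mathbb Z$, the paths of $X$ are $(1/d)$-Hölder with a deterministic constant.

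*Step 3: mixing.* The pair $Z_t$ of age and residual time is a stationary Markov process, and $X_t$ is a function of $Z_t$. We use the following result (Lindvall, 1982; Thorisson, 2000, Chapter 10). *If $L$ has a density and $\mathbb EL^{\beta+1}<\infty$ with $\beta\ge1$, then for the process started at a renewal, the total variation distance $D(t)$ between the law of $Z_t$ and the stationary law is $O(t^{-\beta})$.*

Conditioning on $Z_0$ gives
$$\alpha(u)\le\mathbb P(\hat L>u/2)+\sup_{t\ge u/2}D(t).$$
This is $O(u^{-\beta})$ for every $\beta$ if $p=2$, and for every $\beta<p$ if $p<2$.

*Step 4: joint densities.* Let $\hat L_0,\hat L_1$ be independent with density $\hat k$, and let $\varrho=\sum_{n\ge1}k^{*n}$. The function $\varrho$ is bounded, because renewals are at least $1$ apart and $\sum_j\sup_{[j,j+1]}k<\infty$.

According as $[0,t]$ contains no renewal, one, or several, the density of $(Y_0,Y_t)$ at $(y,z)$ is the sum of three terms:

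- the density of $t/\hat L_0$ at $z-y$;
- $\mathbb EL$ times the density of $(1-y)\hat L_0+z\hat L_1$ at $t$;
- $\mathbb EL\cdot\mathbb E\varrho\big(t-(1-y)\hat L_0-z\hat L_1\big)$.

The first term is $O(1/t)$, since $u^2\hat k(u)$ is bounded. For the second, one of the two summands must be at least $t/2$. The density of any positive multiple of $\hat L_0$ at a point $u$ is at most $C/u$, so this term is also $O(1/t)$. The third term is bounded. Hence the law of $(Y_0,Y_t)$ has a density bounded uniformly in $t\ge1$. Applying $\zeta$ gives (7).

*Step 5: the error.* A complete lap of length $L$ has occupation measure exactly $Lf\mu$. So only the laps containing $0$ and $T$ contribute to $\ell_T-Tf$.

Suppose that such a lap has length $\hat L$ and is observed for a time $s\le\min(\hat L,T)$. The observed part has occupation measure at most $\hat Lf\mu$. Its contribution $R$ to $\ell_T-Tf$ therefore satisfies
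$$|R|\le\hat Lf,\qquad\int|R|\,d\mu\le2\min(\hat L,T).$$

If $p=2$, this gives $|\ell_T-Tf|\le4f$ a.e. Identity (19) holds here for every path and every $T$, and (a) follows.

If $p<2$, then $\mathbb P(\hat L>u)=u^{-p}$ for $u\ge1$. Hence
$$\mathbb E\int(\ell_T-Tf)^2d\mu\le C\,\mathbb E[\hat L\min(\hat L,T)]=O(T^{2-p}).$$
The integrals of $|K_h|$ in either variable are bounded uniformly in $h$. So the operators with kernels $K_h$ are uniformly bounded on $L^2(\mu)$. With (19) and (3), we get $MISE=O(h_T^4+T^{-p})$.

For the lower bound, fix $N\ge2$. With probability $(NT)^{-p}/2$, the lap containing $0$ has length at least $NT$ and $Y_0\le1/2$. On this event the observed path stays within distance $CN^{-1/d}$ of $X_0$. If $N$ is large and $h_T$ is small, $f_T$ then vanishes on at least half of the volume of $\mathcal M$. Thus
$$MISE\ge\tfrac14\,(NT)^{-p}\,\mu(\mathcal M)\,(\min f)^2,$$
which completes the proof of (b). ∎

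# References

Amorino, C. and Gloter, A. (2021), Minimax rate of estimation for invariant densities associated to continuous stochastic differential equations over anisotropic Hölder classes, arXiv:2110.02774.

Blanke, D. and Bosq, D. (2000), A family of minimax rates for density estimators in continuous time, *Stochastic Analysis and Applications*, 18:871–900.

Bosq, D. (1998), *Nonparametric Statistics for Stochastic Processes*, second edition, Springer.

Bosq, D. and Davydov, Yu. (1999), Local time and density estimation in continuous time, *Mathematical Methods of Statistics*, 8:22–45.

Bradley, R. C. (1994), On the dissipation of partial sums from a stationary strongly mixing sequence, *Stochastic Processes and their Applications*, 54:281–290.

Bradley, R. C. (1995), On a theorem of K. Schmidt, *Statistics & Probability Letters*, 24:9–12.

Bradley, R. C. (2000), Tightness bounds for strongly mixing random sequences, *Proceedings of the American Mathematical Society*, 128:1481–1486.

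Castellana, J. V. and Leadbetter, M. R. (1986), On smoothed probability density estimation for stationary processes, *Stochastic Processes and their Applications*, 21:179–193.

Dexheimer, N., Strauch, C. and Trottner, L. (2020), Mixing it up: a general framework for Markovian statistics, arXiv:2011.00308.

Divol, V., Guérin, H., Nguyen, D.-T. and Tran, V. C. (2024), Measure estimation on a manifold explored by a diffusion process, arXiv:2410.11777.

Hyers, D. H. (1941), On the stability of the linear functional equation, *Proceedings of the National Academy of Sciences*, 27:222–224.

Kouadio, D. G.-A., Monsan, V. and Yao, A.-F., Kernel density estimation for continuous time processes on Riemannian manifold, conference communication.

Kutoyants, Yu. A. (2004), *Statistical Inference for Ergodic Diffusion Processes*, Springer.

Lindvall, T. (1982), On coupling of continuous-time renewal processes, *Journal of Applied Probability*, 19:82–89.

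Milne, S. C. (1980), Peano curves and smoothness of functions, *Advances in Mathematics*, 35:129–157.

Pelletier, B. (2005), Kernel density estimation on Riemannian manifolds, *Statistics & Probability Letters*, 73:297–304.

Schmidt, K. (1977), *Cocycles on Ergodic Transformation Groups*, Macmillan of India.

Sköld, M. and Hössjer, O. (1999), On the asymptotic variance of the continuous-time kernel density estimator, *Statistics & Probability Letters*, 44:97–106.

Thorisson, H. (2000), *Coupling, Stationarity, and Regeneration*, Springer.

Volkonskii, V. A. and Rozanov, Yu. A. (1959), Some limit theorems for random functions I, *Theory of Probability and its Applications*, 4:178–197.
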